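\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ALG}{\mathbf{ALG}}
\newcommand{\OPT}{\mathbf{Opt}}

\title{Clock Synchronization in Highly Dynamic Networks:\\
A Short Proof of Competitiveness via Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sensors that estimate an external time from inaccurate initial
clocks and noisy pairwise comparisons. Feinerman and Korman showed that, on
every independent meeting pattern, a simple weighted-average algorithm has
variance within a factor $\Delta_0$ of the best possible, at every sensor and
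every round. Here $\Delta_0$ is the largest product of variance and Fisher
information among the given distributions. Their proof follows the Fisher
information of each sensor through the execution, using a multi-variable
extension of Stam's convolution inequality.

We give a short proof of the same theorem that needs neither the Fisher
information of a sensor nor any convolution inequality. The weighted average
is uncorrelated with all the measurements behind it. Its covariances with the
individual errors therefore give a displacement of these errors that the sensor
cannot tell apart from a change of the external time. The Cram\'er--Rao bound
for this displacement is the theorem.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

In external clock synchronization, sensors try to align their clocks with a
global time reference. If clocks do not drift, this amounts to estimating one
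number, the global time $\tau^*$ at which the execution began. A powerful
sensor could store every measurement it hears of and apply an arbitrary
nonlinear estimator. It is natural to ask how much is lost by a sensor that
only takes weighted averages.

Feinerman and Korman \cite{FK} answered this question for \emph{independent}
meeting patterns, in which two sensors that meet have disjoint histories. The
loss is at most a factor that depends on the error distributions alone. Related
work \cite{KGF} studies such confidence sharing in animal groups. We know of no
later simplification of the proof in \cite{FK}.

Several nearby works restrict either the estimators or the noise. Barooah and
Hespanha \cite{BH} express the variance of the best linear estimator from
relative measurements as an effective resistance. Xiong et al.~\cite{XWSW}
derive Cram\'er--Rao bounds for network synchronization with Gaussian noise.
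Korman and Vacus \cite{KV} use the Kalman filter to prove that weighted averages
are optimal in a different, Gaussian, alignment model. The theorem of \cite{FK}
allows both nonlinear competitors and non-Gaussian errors.

\subsection{Our contribution}

\paragraph{A short proof.}
We reprove the main theorem of \cite{FK}, with the same algorithm, hypotheses
and constant. The terms are defined in Section~\ref{sec:pre}, and the algorithm
in Section~\ref{sec:alg}.

\begin{theorem}[{\cite[Theorem 1.2]{FK}}]\label{thm:main}
The weighted-average algorithm $\ALG$ is unbiased and $\Delta_0$-competitive.
That is, for every independent meeting pattern, sensor $a$ and round $t$,
\[
\var(X_a(t,\ALG))\le \Delta_0\cdot\var(X_a(t,\OPT)).
\]
\end{theorem}

In particular, $\ALG$ is $O(1)$-competitive for a fixed finite family of
distributions, and optimal when they are all Gaussian.

The proof consists of two lemmas. Lemma~\ref{lem:lower} says that a linear
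estimator that is uncorrelated with the measurements is $\Delta_0$-competitive.
Lemma~\ref{lem:alg} says that $\ALG$ computes such an estimator. The only tool
is the classical one-parameter Cram\'er--Rao bound, which \cite{FK} uses as
well.

\paragraph{By-products.}
The proof replaces the maximum that defines $\Delta_0$ by a weighted average.
For Gaussian noise, this sharpens the large-time result of \cite{FK}, that the
competitive ratio tends to $1$, to the rate $1+O(1/t)$
(Appendix~\ref{app:large}). The same displacement argument bounds what a sensor
can gain per observation (Section~\ref{sec:cap}).

\paragraph{Origin of the ideas.}
The algorithm and the computation of its variance are from \cite{FK}. Being
uncorrelated with the linear unbiased estimators of zero is the classical
characterization of a best linear unbiased estimator; see \cite{Rao}. Taking a
lower bound from a well-chosen one-parameter subfamily goes back to Stein
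\cite{Stein}. Closest to Lemma~\ref{lem:lower} is Zamir's proof of Stam's
inequality and its matrix form \cite{Zamir}, which displaces independent
variables by different multiples of one parameter. What we add is the
observation that $\ALG$ maintains orthogonality, so that its own coefficients
supply one displacement for the entire history.

\section{Preliminaries}\label{sec:pre}

\subsection{The Model}

We recall the model of \cite{FK}. Let $\cF$ be a finite family of smooth
densities (see Section~\ref{sec:fisher}) with mean zero and finite variance. It
contains a density $\Phi_a$ for each sensor $a$, and a noise density $N$.

\paragraph{Opinions and communication.}
Sensor $a$ holds an \emph{opinion} $X_a(t)$, its estimate of the unknown
$\tau^*\in\R$ at round $t$. Initially $X_a(0)=\tau^*+\xi_a$, where $\xi_a$ has
density $\Phi_a$. In each round a sensor observes at most one other sensor,
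according to a meeting pattern fixed in advance. An observation $e$ of $b$ by
$a$ at round $t$ returns
\[
\tilde d_{ab}(t)=X_b(t)-X_a(t)+\eta_e,
\]
where $\eta_e$ has density $N$. We call the variables $\xi_a$ and $\eta_e$ the
\emph{errors}. They are mutually independent.

\paragraph{Independent meeting patterns.}
The \emph{history} $H_a(t)$ is a set of sensors and observations. We set
$H_a(0)=\{a\}$. If $e$ is an observation of $b$ by $a$ at round $t$, then
\[
H_a(t+1)=H_a(t)\cup H_b(t)\cup\{e\},
\]
and if $a$ observes nobody, then $H_a(t+1)=H_a(t)$. The pattern is
\emph{independent} if $H_a(t)$ and $H_b(t)$ share no sensor whenever $a$
observes $b$ at round $t$. They then share no observation either, since a
history that contains an observation contains both of its sensors.

\subsection{Competitive analysis}

In the unrestricted model of \cite[Section 4]{FK}, an observer also receives
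every measurement known to the observed sensor, though not the value of that
sensor's opinion. Past shifts of opinions are known and can be subtracted, so
an observation $e$ of $b$ by $a$ is recorded as the \emph{measurement}
\[
D_e=X_b(0)-X_a(0)+\eta_e=\xi_b-\xi_a+\eta_e .
\]
The information available to $a$ at round $t$ is its \emph{view}
\[
M_a(t)=\bigl(X_a(0),\,(D_e)_{e\in H_a(t)}\bigr).
\]
Only the first coordinate involves $\tau^*$. We write $\cD_a(t)$ for the linear
span of the measurements in this view.

An \emph{estimator} is any measurable function $T$ of the view. It may depend on
the whole meeting pattern and on all the densities. We call $T$ \emph{regular}
if it is unbiased for every $\tau^*$ and its variance is a locally bounded
function of $\tau^*$. Coin flips can be ignored, since averaging over them
preserves the mean and does not increase the variance.

The benchmark $X_a(t,\OPT)$ is the best unbiased estimator. It is regular,
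because it is no worse than $X_a(0)$, whose variance is $\var(\Phi_a)$ for every
$\tau^*$. We compare $\ALG$ with every regular estimator at every $\tau^*$, so
it does not matter whether the optimum is attained.

\subsection{Fisher information and the Cram\'er--Rao bound}\label{sec:fisher}

As in \cite{FK}, a density $\Phi$ is \emph{smooth} if it is positive and
differentiable on $\R$ and its Fisher information $J(\Phi)=\int(\Phi')^2/\Phi$
is finite. The \emph{initial Fisher-tightness} is
\[
\Delta_0=\max_{\Phi\in\cF}\ \var(\Phi)\,J(\Phi).
\]
We use the Cram\'er--Rao bound only for independent variables that are
translated along a line.

\begin{theorem}[Cram\'er--Rao]\label{thm:CR}
Let $Z=(Z_1,\dots,Z_m)$ have independent coordinates with smooth densities of
Fisher information $J_1,\dots,J_m$, and let $h\in\R^m$. Let $G:\R^m\to\R$ be
measurable. Suppose that, for $s$ near $0$, the variable $G(Z+sh)$ has mean
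$\E\,G(Z)+s$ and bounded variance. Then
\[
\var(G(Z))\cdot\sum_i h_i^2J_i\ \ge\ 1 .
\]
\end{theorem}

The sum is the Fisher information of $Z+sh$ about $s$. The theorem is textbook
material; see \cite[Chapter I]{IH}. Appendix~\ref{app:CR} recalls the standard
proof, to confirm that no further smoothness is needed.

\section{Technical difficulties}

The coordinates of a view are dependent, and their joint density is built from
repeated convolutions. Feinerman and Korman bound the Fisher information of this
density in three steps. They extend Stam's inequality \cite{Stam} to dependent
multi-variable densities (their Lemma A.1). From this they derive a recursive
inequality for the information of a sensor (Theorem 4.2). Finally, having
computed the variance of $\ALG$ by one induction (Lemma 5.1), they compare the
two recursions by another (Lemma 5.2).

We avoid all three steps by regarding an estimator as a function of the errors,
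whose joint density is a product. The density of the view never appears. Only
the variance induction remains, with one covariance calculation added to it.

\section{A lower bound on the variance of $\OPT$}

Fix a sensor $a$ and a round $t$.

\begin{lemma}\label{lem:lower}
Suppose that $X\in X_a(0)+\cD_a(t)$ is uncorrelated with every element of
$\cD_a(t)$. Then $\var(X)\le\Delta_0\var(T)$ for every regular estimator $T$.
\end{lemma}

\begin{proof}
Let $Z=(Z_1,\dots,Z_m)$ list the errors of the sensors and observations in
$H_a(t)$. Let $v_i$ and $J_i$ be the variance and Fisher information of $Z_i$.
Write
\[
X=\tau^*+\sum_i w_iZ_i,\qquad V=\var(X)=\sum_i w_i^2v_i .
\]
We may assume $V>0$. Put $h_i=w_iv_i/V$.

Replacing $Z$ by $Z+sh$ increases a linear form $L=\sum_i\ell_iZ_i$ by
\[
s\sum_i\ell_ih_i=s\cdot\cov(X,L)/V .
\]
So the measurements stay fixed and $X$ increases by $s$. Since $X-X_a(0)$ is a
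combination of measurements, $X_a(0)$ also increases by $s$. The view thus
changes exactly as if $\tau^*$ had been replaced by $\tau^*+s$.

Now fix $\tau^*$ and write $T=G(Z)$. By the above, $G(Z+sh)$ is the value of $T$
when the global time is $\tau^*+s$. It therefore has mean $\tau^*+s$, and
bounded variance for $s$ near $0$. Theorem~\ref{thm:CR} gives
\begin{equation}\label{eq:ratio}
\frac{V}{\var(T)}\ \le\ V\sum_i h_i^2J_i
\ =\ \sum_i\frac{w_i^2v_i}{V}\cdot v_iJ_i\ \le\ \Delta_0 ,
\end{equation}
because the weights $w_i^2v_i/V$ sum to $1$ and each $v_iJ_i$ is at most
$\Delta_0$.
\end{proof}

\section{The elementary algorithm is competitive}\label{sec:alg}

In algorithm $\ALG$ of \cite{FK}, each sensor keeps one \emph{accuracy}
parameter, initially $c_a(0)=1/\var(\Phi_a)$. On observing $b$ at round $t$,
sensor $a$ receives $c_b(t)$ and $\tilde d_{ab}(t)$, and computes
\[
\hat c=\frac{1}{1/c_b(t)+\var(N)},\qquad
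X_a(t+1)=X_a(t)+\frac{\hat c}{c_a(t)+\hat c}\,\tilde d_{ab}(t),\qquad
c_a(t+1)=c_a(t)+\hat c .
\]
A sensor that observes nobody changes nothing. Since the meeting pattern is
fixed, the accuracies are deterministic.

\begin{lemma}\label{lem:alg}
Under $\ALG$, on an independent meeting pattern, the following hold for all $a$
and $t$:
\begin{enumerate}
\item[(1)] $X_a(t)\in X_a(0)+\cD_a(t)$;
\item[(2)] $\var(X_a(t))=1/c_a(t)$;
\item[(3)] $X_a(t)$ is uncorrelated with every element of $\cD_a(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $t$. The claims hold at $t=0$, where $\cD_a(0)=\{0\}$, and
they persist when $a$ observes nobody. Let $e$ be an observation of $b$ by $a$
at round $t$. With $U=X_a(t)$, $W=X_b(t)+\eta_e$ and $c=c_a(t)$, the update is
\begin{equation}\label{eq:update}
X_a(t+1)=U+\frac{\hat c}{c+\hat c}\,(W-U)=\frac{cU+\hat cW}{c+\hat c}.
\end{equation}

By (1) at round $t$, the variable $W-U$ differs from $D_e$ by an element of
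$\cD_a(t)+\cD_b(t)$. Hence $\cD_a(t+1)$ is spanned by $\cD_a(t)$, $\cD_b(t)$ and
$W-U$, and \eqref{eq:update} gives (1).

The errors of $H_a(t)$, the errors of $H_b(t)$, and $\eta_e$ form three
independent groups. The first determines $U$ and the elements of $\cD_a(t)$, and
the second determines $X_b(t)$ and the elements of $\cD_b(t)$. So $U$ and $W$
are independent, with variances $1/c$ and $1/\hat c$. By \eqref{eq:update}, the
new variance is $(c+\hat c)/(c+\hat c)^2=1/c_a(t+1)$, which is (2).

Each of $U$, $X_b(t)$ and $\eta_e$ is uncorrelated with both $\cD_a(t)$ and
$\cD_b(t)$, either by (3) at round $t$ or by independence. So the same holds for
$X_a(t+1)$. For the remaining generator $W-U$,
\[
\cov(cU+\hat cW,\;W-U)=\hat c\var(W)-c\var(U)=1-1=0 .
\]
This gives (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Measurements have mean zero, so $\ALG$ is unbiased by
Lemma~\ref{lem:alg}(1). By parts (1) and (3), Lemma~\ref{lem:lower} applies with
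$X=X_a(t,\ALG)$ and $T=X_a(t,\OPT)$.
\end{proof}

\section{The Fisher Channel Capacity}\label{sec:cap}

The discussion of convergence times in \cite{FK} rests on the fact that one
observation adds at most $J(N)$ to the information of a sensor. The resulting
variance bound follows from a different choice of $h$.

\begin{corollary}
On an independent meeting pattern, suppose that $a$ makes $k$ observations
before round $t$. Then every regular estimator $T$ based on $M_a(t)$ satisfies
$\var(T)\ge 1/(J(\Phi_a)+kJ(N))$.
\end{corollary}

\begin{proof}
Let $h$ be $1$ on $\xi_a$ and on the noises of these $k$ observations, and $0$
elsewhere. No other observation in $H_a(t)$ involves $a$, since $a$ is absent
from every history that it absorbs. So adding $sh$ to the errors fixes all
measurements in the view and increases $X_a(0)$ by $s$. Apply
Theorem~\ref{thm:CR} as in Lemma~\ref{lem:lower}.
\end{proof}

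Thus $a$ needs at least $(\epsilon^{-2}-J(\Phi_a))/J(N)$ observations to reach
variance $\epsilon^2$.

\section{Conclusion}

Algorithm $\ALG$ is competitive because its opinions stay uncorrelated with the
measurements. The proof also isolates the role of independent meeting patterns.
Lemma~\ref{lem:lower} holds for every pattern, and an $X$ satisfying its
hypothesis always exists: subtract from $X_a(0)$ the orthogonal projection of
$\xi_a$ onto $\cD_a(t)$. Hence the best linear unbiased estimator is
$\Delta_0$-competitive on dependent patterns too. Independence serves only to
let a sensor compute this estimator with a single accuracy parameter. We do not
address how well it can be approximated with so little memory on dependent
patterns.

\appendix

\section{The standard proof of the Cram\'er--Rao bound}\label{app:CR}

Subtracting a constant, assume $\E\,G(Z)=0$. Norms and inner products are those
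of $L^2$ with Lebesgue measure.

Let $q_i$ be the square root of the density of $Z_i$. It is everywhere
differentiable and $\|q_i'\|^2=J_i/4$, so it is an indefinite integral of $q_i'$
\cite[Theorem 7.21]{Rudin}. Since translation is continuous in $L^2$,
\[
\frac{q_i(\cdot-s)-q_i}{s}=-\int_0^1q_i'(\cdot-us)\,du\ \longrightarrow\ -q_i'
\quad\text{in $L^2$, as } s\to0 .
\]
Differentiating $\|q_i(\cdot-s)\|^2=1$ gives $\langle q_i,q_i'\rangle=0$.

Put $g_s(z)=\prod_iq_i(z_i-sh_i)$, so that $g_s^2$ is the density of $Z+sh$. By
the product rule, $(g_s-g_0)/s$ converges in $L^2$ to
$\dot g=-\sum_ih_iq_i'(z_i)\prod_{j\ne i}q_j(z_j)$. The summands are orthogonal,
so $4\|\dot g\|^2=\sum_ih_i^2J_i$.

The functions $Gg_s$ are bounded in $L^2$ and converge pointwise to $Gg_0$, so
they converge to it weakly. Therefore
\[
1=\frac{\E\,G(Z+sh)-\E\,G(Z)}{s}
=\Bigl\langle Gg_s+Gg_0,\ \frac{g_s-g_0}{s}\Bigr\rangle
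\ \longrightarrow\ 2\langle Gg_0,\dot g\rangle .
\]
As $\|Gg_0\|^2=\var(G(Z))$, the Cauchy--Schwarz inequality gives
Theorem~\ref{thm:CR}. \qed

\section{On the performance of $\ALG$ at large times}\label{app:large}

In the following setting, \cite[Appendix D]{FK} shows that the competitive ratio
tends to $1$. Inequality~\eqref{eq:ratio} gives a rate.

\begin{corollary}
Let $N$ be Gaussian, and consider an independent meeting pattern in which every
sensor makes an observation in each round before $t$. Then
$\var(X_a(t,\ALG))\le(1+O(1/t))\var(X_a(t,\OPT))$, where the implied constant
depends only on $\cF$.
\end{corollary}

\begin{proof}
Let $P_a(t)$ be the fraction of the variance of $X_a(t,\ALG)$ that comes from
the initial errors. Since $\var(N)J(N)=1$, inequality~\eqref{eq:ratio} bounds
the ratio by $1+(\Delta_0-1)P_a(t)$.

Let $\gamma=1/(2\max_{\Phi\in\cF}\var(\Phi))$. Accuracies never decrease, so
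$\hat c\ge\gamma$ in every update. Hence $c_b(r)\ge\gamma r$ for all sensors $b$
and all $r\le t$.

The quantity $Q_a(r)=c_a(r)P_a(r)$ is the variance that the initial errors
contribute to $c_a(r)X_a(r)$. If $a$ observes $b$ at round $r$, then
\eqref{eq:update} and independence give
\[
Q_a(r+1)=Q_a(r)+\frac{Q_b(r)}{(1+c_b(r)\var(N))^2}.
\]
Consequently
\[
\max_aQ_a(t)\le\max_ac_a(0)\cdot
\prod_{r\ge0}\Bigl(1+\frac{1}{(1+\gamma r\var(N))^2}\Bigr)=O(1),
\]
and $P_a(t)=Q_a(t)/c_a(t)=O(1/t)$.
\end{proof}

\end{document}
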